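\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pool}{\mathcal{P}}
\newcommand{\RD}{R_\Delta}
\newcommand{\Corr}{\operatorname{Corr}}

\title{Submodularity by Sorting in Batch Active Learning\\ on Gaussian Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a Gaussian random field (GRF), a batch of queries can be scored by the total predictive variance that it removes. Ma, Garnett and Schneider proved that this score is monotone and submodular, which gives greedy selection a $(1-1/e)$ guarantee. We give a proof in two steps: write each variance as the maximum of a quadratic, and sort the absolute values of two maximizers at every node. No series, eigenvalue bound, block inversion or positivity of an inverse is needed. The argument covers every positive definite precision matrix with nonpositive off-diagonal entries and every test set. It also yields the survey criterion and the absence-of-suppressor (AofS) property. For unequal costs the original greedy bound needs a proviso, and a three-node example shows that it is false without one.
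\end{abstract}

\section{Introduction}

When labels are expensive and similarities between instances are given by a graph, a learner must decide which nodes to spend its budget on. The V-optimality criterion chooses the batch that leaves the smallest total variance under a GRF prior. The main theorem of Ma, Garnett and Schneider [1, Theorem 1] says that the variance removed is a normalized, monotone and submodular function of the batch, so that greedy selection is nearly optimal. Their proof shows by a Neumann series that inverse Laplacians are entrywise nonnegative, and then compares marginal gains through block inversion. They developed the survey criterion further in [2].

The shortest proof that we know of uses walks. Friedland and Gaubert [3, Theorem 3] had already treated inverse traces of $M$-matrices in this way, and Colbrook [4, Theorem 3.1] gives a compact account. See also [5, Theorem 8] for the variance of a single node. One writes the precision as $sI-B$ with $B$ nonnegative, bounds the spectral radii of the principal submatrices of $B$, expands each inverse in a series, and expands each term over walks. The inequality is checked for one walk and passed to the limit.

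Other proofs take more work. The one in [6, \S3.1] establishes inverse positivity, differentiates twice in the observation precisions, and sends the noise to zero. The one in [7] uses commute times. Mahalanabis and \v{S}tefankovi\v{c} [8] come closest to our plan: they write a variance as a minimum over flows and recombine two flows into two others. That recombination needs linear programming duality and a case analysis of cuts.

We recombine potentials instead of flows, by a classical device. Taking the maximum and minimum of two test functions is the standard way to prove strong subadditivity of capacity [9, \S2.1]. It also underlies Topkis's theorem on partial minimization over a lattice [10], and Han, G\'omez and Pang [11] use lattice submodularity for Markov random fields with indicator variables. That absolute values do not increase energy is the Beurling--Deny criterion. None of these ideas is ours, and none is used as a black box.

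The contribution of this note is to observe that they reduce the theorem of [1] to one inequality on four real numbers, the two-term rearrangement inequality. The spectral bound, the series, the walks and the limit all disappear. The same inequality proves the second theorem of [1], on suppressors.

\section{The Model and the Selection Problem}

\subsection{The GRF model}

Let $V=\{1,\dots,N\}$. A GRF is a Gaussian vector indexed by $V$ whose precision matrix $L=(l_{ij})$ is the Laplacian of a connected weighted graph, made nonsingular by deleting a labeled node or by adding a positive diagonal. We absorb the temperature parameter into $L$.

For a query set $S\subseteq V$, let $\Sigma_S$ be the inverse of the principal submatrix of $L$ on $V\setminus S$, padded with zeros to size $N\times N$. In particular $\Sigma_V=0$. This is the covariance of the field once the labels on $S$ are known. By definition, for every $b\in\mathbb{R}^N$,
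\begin{equation}\label{eq:green}
g=\Sigma_S b \quad\text{satisfies}\quad g=0 \text{ on } S \quad\text{and}\quad Lg=b \text{ on } V\setminus S.
\end{equation}

\subsection{The Classification Risk}

Write $r_b(S)=b^T\Sigma_S b$, and let $e_i$ be the $i$th coordinate vector. The risk on a test set $\T\subseteq V$ and its reduction are
\begin{equation}\label{eq:risk}
R(S)=\sum_{i\in\T} r_{e_i}(S), \qquad \RD(S)=R(\emptyset)-R(S).
\end{equation}
The choice $\T=V$ gives the trace of the covariance of all unlabeled nodes. A set $\T$ disjoint from the queries gives the test-set risk of [1].

\subsection{The Subset Selection Problem}

Queries come from a pool $\Pool\subseteq V$. Node $v$ costs $c_v>0$, and $c(S)=\sum_{v\in S}c_v$. The task is to maximize $\RD(S)$ over $S\subseteq\Pool$ with $c(S)\le C$.

\section{Submodularity, Greedy Bounds, and Absence of Suppressors}

We use only two properties of the precision matrix:
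\begin{align}
&\bullet\quad L \text{ is symmetric and positive definite;} \label{eq:pd}\\
&\bullet\quad l_{ij}\le 0 \text{ whenever } i\ne j. \label{eq:sign}
\end{align}
Both are among the hypotheses of [1, \S3]. The connectivity and row-sum conditions imposed there are not needed.

\subsection{Main results}

$\bullet$ \emph{Submodularity.} We have $\RD(\emptyset)=0$ and, for all $S\subseteq S'\subseteq V$ and $v\in V$,
\begin{align}
\RD(S)&\le \RD(S'), \label{eq:mono}\\
\RD(S\cup\{v\})-\RD(S)&\ge \RD(S'\cup\{v\})-\RD(S'). \label{eq:dr}
\end{align}

\noindent$\bullet$ \emph{The greedy bound.} The algorithm of [1] starts from $S_0=\emptyset$. At step $t$ it gives each pool node $v$ the score
\[
\rho_t(v)=\frac{\RD(S_{t-1}\cup\{v\})-\RD(S_{t-1})}{c_v}.
\]
Among the unselected nodes that fit the remaining budget, it takes one of highest score, $v_t$, and sets $S_t=S_{t-1}\cup\{v_t\}$. It stops when no node fits. For any step $k$ and any $O\subseteq\Pool$ with $c(O)\le c(S_k)$,
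\begin{equation}\label{eq:bound}
\RD(S_k)\ge (1-1/e)\,\RD(O),
\end{equation}
provided that
\begin{equation}\label{eq:proviso}
\rho_t(v)\le\rho_t(v_t)\qquad\text{for all } v\in O \text{ and } t\le k.
\end{equation}
With equal costs, \eqref{eq:proviso} always holds. With arbitrary costs, it holds as long as the budget has not forced the algorithm to pass over a node of higher score. The proviso is left unstated in [1], but \S5 shows that it cannot be dropped.

\medskip
\noindent$\bullet$ \emph{Absence of suppressors.} The conditional correlation of two unlabeled nodes is nonnegative, and further queries never increase it. This gives the AofS condition of Das and Kempe [12] in the form used in [1].

\subsection{Proofs}

For a fixed $b\in\mathbb{R}^N$, put $\Phi(x)=2b^Tx-x^TLx$.

\begin{lemma}[Completing the square]\label{lem:square}
$r_b(S)=\max\{\Phi(x): x=0\text{ on }S\}$.
\end{lemma}

\begin{proof}
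Let $g=\Sigma_Sb$. By \eqref{eq:green}, $x^TLg=x^Tb$ for every $x$ that vanishes on $S$, including $x=g$. For such $x$ we therefore have $\Phi(x)=b^Tg-(x-g)^TL(x-g)$. By \eqref{eq:pd} the maximum is $b^Tg=r_b(S)$.
\end{proof}

\begin{lemma}[Sorting]\label{lem:sort}
Given $x,y\in\mathbb{R}^N$, let $p_i=\max(|x_i|,|y_i|)$ and $q_i=\min(|x_i|,|y_i|)$. Then
\[
p^TLp+q^TLq\le x^TLx+y^TLy.
\]
\end{lemma}

\begin{proof}
For all $i$ and $j$,
\[
x_ix_j+y_iy_j\;\le\;|x_i||x_j|+|y_i||y_j|\;\le\;p_ip_j+q_iq_j.
\]
Indeed, the middle term equals either the right side or $p_iq_j+q_ip_j$, which falls short of it by $(p_i-q_i)(p_j-q_j)\ge0$. For $i=j$ all three terms are equal. Multiply by $l_{ij}$, using \eqref{eq:sign}, and sum.
\end{proof}

\begin{lemma}[Monotonicity and Submodularity]\label{lem:sub}
If $b\ge0$ entrywise, then $r_b$ is nonincreasing and
\[
r_b(A)+r_b(B)\le r_b(A\cap B)+r_b(A\cup B)\qquad\text{for all }A,B\subseteq V.
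\]
\end{lemma}

\begin{proof}
Enlarging $S$ adds constraints in Lemma~\ref{lem:square}, so $r_b$ is nonincreasing. Let $x$ and $y$ be the maximizers for $A$ and $B$, and sort them into $p$ and $q$. Then $p$ vanishes on $A\cap B$, $q$ vanishes on $A\cup B$, and $p+q\ge x+y$ entrywise. Since $b\ge0$, Lemmas~\ref{lem:sort} and~\ref{lem:square} give
\[
r_b(A)+r_b(B)=\Phi(x)+\Phi(y)\le\Phi(p)+\Phi(q)\le r_b(A\cap B)+r_b(A\cup B).\qedhere
\]
\end{proof}

This completes the part of the proof that concerns GRFs. The step from submodularity to the greedy bound is standard [13, 14] and is only cited in [1]. We include it for completeness.

\begin{theorem}[$(1-1/e)$ Bound]\label{thm:main}
Under \eqref{eq:pd} and \eqref{eq:sign}, $\RD$ is normalized, monotone and submodular for every test set. Consequently \eqref{eq:bound} holds for equal costs, and for arbitrary costs under \eqref{eq:proviso}.
\end{theorem}

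\begin{proof}
Normalization is immediate from \eqref{eq:risk}. Summing Lemma~\ref{lem:sub} over $b=e_i$, $i\in\T$, gives \eqref{eq:mono} and
\[
\RD(A)+\RD(B)\ge\RD(A\cap B)+\RD(A\cup B).
\]
For \eqref{eq:dr}, take $A=S\cup\{v\}$ and $B=S'$, and apply \eqref{eq:mono} to $S\subseteq A\cap B$.

Now let $K=c(S_k)$ and $\delta_t=\RD(O)-\RD(S_t)$. For $1\le t\le k$, applying \eqref{eq:mono}, \eqref{eq:dr} and \eqref{eq:proviso} in turn gives
\[
\delta_{t-1}\le \RD(S_{t-1}\cup O)-\RD(S_{t-1})
\le\sum_{v\in O}c_v\,\rho_t(v)\le K\rho_t(v_t)=\frac{K}{c_{v_t}}(\delta_{t-1}-\delta_t).
\]
Hence $\delta_t\le(1-c_{v_t}/K)\,\delta_{t-1}$. Each factor lies between $0$ and $\exp(-c_{v_t}/K)$, and $\delta_0=\RD(O)\ge0$. So $\delta_k\le\delta_0/e$, which is \eqref{eq:bound}.
\end{proof}

\begin{definition}
For $i,j\notin S$, let $\Corr(i,j\mid S)=(\Sigma_S)_{ij}\big/\sqrt{(\Sigma_S)_{ii}(\Sigma_S)_{jj}}$.
\end{definition}

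\begin{theorem}[AofS]\label{thm:aofs}
If $A\subseteq B$ and $i,j\notin B$, then $\Corr(i,j\mid A)\ge\Corr(i,j\mid B)\ge0$.
\end{theorem}

\begin{proof}
For $j\notin S$, call $z$ \emph{admissible for $S$} if $z=0$ on $S$ and $z_j=1$. The vector $h_S=\Sigma_Se_j/(\Sigma_S)_{jj}$ is admissible. It is also the unique admissible minimizer of $z^TLz$. Indeed, $z-h_S$ vanishes on $S\cup\{j\}$ and $Lh_S$ vanishes elsewhere by \eqref{eq:green}, so
\[
z^TLz=h_S^TLh_S+(z-h_S)^TL(z-h_S).
\]
Sort $h_A$ and $h_B$ into $p$ and $q$. Then $p$ is admissible for $A$ and $q$ is admissible for $B$. By Lemma~\ref{lem:sort} both must be minimizers, so $h_A=p\ge q=h_B\ge0$. In coordinate $i$ this reads
\[
\frac{(\Sigma_A)_{ij}}{(\Sigma_A)_{jj}}\ge\frac{(\Sigma_B)_{ij}}{(\Sigma_B)_{jj}}\ge0.
\]
We finish as in [1]: multiply by the same inequality with $i$ and $j$ exchanged, and take square roots.
\end{proof}

\section{Extension to the Survey Risk}

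A survey estimates the sum of the labels on $\T$. Its risk is the variance of that sum, $R_s(S)=\mathbf{1}_\T^T\Sigma_S\mathbf{1}_\T$, where $\mathbf{1}_\T$ is the indicator vector of $\T$.

\begin{corollary}
Theorem~\ref{thm:main} holds with $R_s$ in place of $R$.
\end{corollary}

\begin{proof}
In the proof of Theorem~\ref{thm:main}, use Lemma~\ref{lem:sub} with the single vector $b=\mathbf{1}_\T$.
\end{proof}

\section{Example}

The following instance shows that, for unequal costs, \eqref{eq:bound} can fail without \eqref{eq:proviso}. This weakness of greedy selection by gain per unit cost is familiar from budgeted coverage [15]. Take $\Pool=\T=V=\{1,2,3\}$ and
\[
L=\begin{pmatrix}10&-1&0\\-1&2&-1\\0&-1&10\end{pmatrix},\qquad (c_1,c_2,c_3)=(1,5,4),\qquad C=5.
\]
This is the Laplacian of a four-cycle with weights $9,1,1,9$, with the node between the heavy edges deleted. It meets every hypothesis of [1, \S3]. Direct inversion gives
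\[
R(\emptyset)=\tfrac{23}{30},\qquad R(\{1\})=R(\{3\})=\tfrac{12}{19},\qquad R(\{2\})=\tfrac15,\qquad R(\{1,3\})=\tfrac12.
\]
The first scores of nodes $1,2,3$ are $\frac{77}{570}>\frac{17}{150}>\frac{77}{2280}$, so the algorithm takes node $1$. Node $2$ then no longer fits, and the output is $\{1,3\}$, with cost $5$ and reduction $\frac{8}{30}$. The set $\{2\}$ has the same cost and reduction $\frac{17}{30}$. The ratio is $\frac{8}{17}<1-1/e$.

\section{Conclusion}

The submodularity theorem of [1] follows from completing a square and sorting two vectors. Positive definiteness supplies the first step (Lemma~\ref{lem:square}), and the signs of the off-diagonal entries supply the second (Lemma~\ref{lem:sort}). Test sets and surveys are different choices of $b\ge0$, and AofS follows from the same sorting together with uniqueness of a minimizer. The argument relies on the symmetry of $L$, which every GRF has. It does not recover the results of [3] on nonsymmetric $M$-matrices or other matrix powers.

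\subsubsection*{References}

{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

[1] Y. Ma, R. Garnett and J. Schneider. Submodularity in Batch Active Learning and Survey Problems on Gaussian Random Fields. arXiv:1209.3694, 2012.

[2] Y. Ma, R. Garnett and J. Schneider. $\Sigma$-Optimality for Active Learning on Gaussian Random Fields. NIPS 2013.

[3] S. Friedland and S. Gaubert. Submodular Spectral Functions of Principal Submatrices of a Hermitian Matrix, Extensions and Applications. Linear Algebra Appl. 438, 2013. arXiv:1007.3478.

[4] M. J. Colbrook. Nystr\"om Error Beyond $M$-Matrices: A Minimal Diagonally Dominant Obstruction. arXiv:2607.19282, 2026.

[5] J. Kelner, F. Koehler, R. Meka and A. Moitra. Learning Some Popular Gaussian Graphical Models without Condition Number Bounds. arXiv:1905.01282, 2019.

[6] S. Jain, A. Seth and Y. Tomar. Signed Precision Graphs and Diminishing Returns of Gaussian Measurements. arXiv:2612.10331, 2026.

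[7] A. Clark, L. Bushnell and R. Poovendran. A Supermodular Optimization Framework for Leader Selection under Link Noise in Linear Multi-Agent Systems. IEEE Trans. Automat. Control 59, 2014.

[8] S. Mahalanabis and D. \v{S}tefankovi\v{c}. Subset Selection for Gaussian Markov Random Fields. arXiv:1209.5991, 2012.

[9] M. Fukushima, Y. Oshima and M. Takeda. Dirichlet Forms and Symmetric Markov Processes. De Gruyter, 1994.

[10] D. M. Topkis. Minimizing a Submodular Function on a Lattice. Operations Research 26, 1978.

[11] S. Han, A. G\'omez and J.-S. Pang. On Polynomial-Time Solvability of Combinatorial Markov Random Fields. Preprint, 2022. (Described from memory.)

[12] A. Das and D. Kempe. Algorithms for Subset Selection in Linear Regression. STOC 2008.

[13] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher. An Analysis of Approximations for Maximizing Submodular Set Functions I. Math. Program. 14, 1978.

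[14] M. Streeter and D. Golovin. An Online Algorithm for Maximizing Submodular Functions. NIPS 2008.

[15] S. Khuller, A. Moss and J. Naor. The Budgeted Maximum Coverage Problem. Inform. Process. Lett. 70, 1999.
\par}

\end{document}
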